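# Superexponential Bounds for Edge Branching with Clique-Tree and Bounded-Rank Cuts in the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cook and Hartmann proved an exponential lower bound for branch and cut on the traveling salesman problem. We prove superexponential bounds for methods that branch on single edges. With all subtour and clique-tree inequalities as cuts, some $N$-city instances with distances 0, 1, 2 require $2^{\Omega(N\log\log N)}$ leaves. For fixed $B$ and $r$, some instances with bounded distances require $2^{\Omega(N\log\log\log N)}$ leaves when each node has all locally valid inequalities with integer coefficients in $[-B,B]$, and all Chvátal cuts of rank at most $r$ over them. With unlimited rounding, distances 0, 1, 2 never require more than $O(N^3 2^N)$ steps, and for $N$ divisible by 8 they can require $\Omega(2^{0.22N})$.

*Key words and phrases.* Traveling salesman problem, branch and cut, clique trees, Chvátal closure.

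## RESULTS

Building on Chvátal, Cook, and Hartmann [3], Cook and Hartmann [4] found $N$-city instances with distances 0, 1, 2 on which branch and cut needs $\Omega(2^{N/72}/N^2)$ operations. Their model allows edge branching, integer rounding, and a clique-tree oracle. With only a subtour oracle their exponent is $N/16$. Dey, Dubey, and Molinaro [6] obtained $2^{\Omega(N)}$ for branching on general disjunctions over the subtour polytope. For random Euclidean instances, Frieze and Pegden [7] obtained $e^{\Omega(N/\log^6N)}$ with the subtour bound, and Pegden and Sevekari [13] extended this to combs of bounded size.

These results leave open whether a method such as that of Padberg and Rinaldi [12], given an ideal branching rule, can match the $2^{O(N)}$ bound of dynamic programming [1, 9]. Theorem 1 shows that it cannot. Theorem 2 shows that the failure persists with all inequalities of bounded coefficients and any fixed number of rounds of rounding. We know of no earlier superexponential bound for these methods.

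Unlike [4], Theorems 1 and 2 charge nothing for cuts but do not allow unlimited rounding. Theorem 3 shows that some such limit is necessary. Theorem 4 then returns to the model of [4], adds general disjunctions, and raises the exponent from $N/72$ to $0.22N$.

Let $V$ be the set of cities, $d$ the vector of integer distances on $K_N$, and $l$ the length of an optimal tour. The subtour polytope is given by

(1) $x(\delta(S))\ge 2$ for $\emptyset\ne S\subsetneq V$,

(2) $x(\delta(v))=2$ for $v\in V$,

(3) $x\ge 0$.

A set $S$ is *tight* if (1) holds with equality. A *clique tree* [8] consists of pairwise disjoint *handles* and pairwise disjoint *teeth* whose intersection graph is a tree. Each tooth has a city in no handle, and each handle $H$ meets an odd number $t_H\ge3$ of teeth. Given (2), its inequality is

$$\sum_H\bigl(x(\delta(H))-t_H-1\bigr)+\sum_T\bigl(x(\delta(T))-2\bigr)\ge0. \tag{4}$$

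In an *edge-branching tree*, each interior node has two children, which impose $x_e=0$ and $x_e=1$ for some edge $e$. Each node has a relaxation that includes the branching equations on its path from the root. The tree *solves* the instance if no leaf relaxation contains a point with $d^{\mathrm T}x\le l-1$. Thus the method knows $l$ in advance and may round its bounds up.

Both superexponential bounds use instances built from interchangeable pieces on several scales. A *pool* of order $m$ is a collection of disjoint sets of cities, called *objects*, which are divided into *classes*. It has a plan for partitioning its objects into *groups* of at most $c$ objects, with one *special* group and the rest *ordinary*. The plan prescribes the *kind* of each group, that is, its number of objects from each class. Each ordinary kind must occur at least $m$ times, and each class must occur in an ordinary kind. To *arrange* the pool is to partition it according to the plan.

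A *system* with $L$ levels has one pool on level $L$. The pools on a level $i<L$ are disjoint, and each lies inside an object on level $i+1$. Pools on level $i$ have order $m_i$, where
$$m_i=\bigl\lfloor\sqrt{\ln m_{i+1}}\bigr\rfloor\qquad(i<L).$$
Each edge of $K_N$ is either *preset* to 0 or 1, or is *free*. Every free edge joins two objects of one pool.

A system also has a rule for *routing* an ordinary group $G$. The rule applies whenever the pools inside $G$ have been arranged and their ordinary groups routed. It gives a value 0 or 1 to every free edge that meets $G$ and has no value yet. It gives the value 1 only to edges joining two objects of $G$, or two objects of one special group inside $G$. We require the following flexibility.

(5) Suppose a free edge $e$ joins objects $X$ and $Y$ of a pool. Then some ordinary kind has room for both. In each pool inside $X$ or $Y$ that contains an end of $e$, the special kind has room for the object containing that end. If these objects are placed in the special groups, then any group of that ordinary kind containing $X$ and $Y$ can be routed with $x_e=1$.

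A *layout* is an arrangement of all pools together with a routing of all ordinary groups. A vector *fits* the layout if it has the preset and routed values and vanishes on free edges joining different groups of a pool. A node of an edge-branching tree is *live* if there is a layout such that every vector fitting it satisfies the node's branching equations.

The next proof is a nested form of the asymmetric Prover–Delayer argument that Beyersdorff, Galesi, and Lauria [2] used for the pigeonhole principle. Its exchange step is in the style of Sauer and Spencer [15].

LEMMA. *Fix $L$ and $c$, and take a system with $m_L$ sufficiently large. Every edge-branching tree with no live leaf has at least $\exp\bigl(\tfrac12 4^{-L}m_1\cdots m_L\ln m_1\bigr)$ leaves.*

PROOF. We describe a random walk down the tree. The walk marks some pairs of objects as *refused*, and it *closes* some ordinary groups. To close a group is to form it, finish arranging the pools inside it, route their remaining ordinary groups, and route the group itself. Those inner pools are then retired. An object is *open* until it is placed in a group. No group will contain a refused pair. Put $\Delta_i=\lfloor m_i/(8c)\rfloor$.

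Suppose the current node branches on $e$. If $e$ has a preset or routed value, follow that value. Otherwise $e$ joins open objects $X,Y$ of a pool on some level $i$, and all objects containing an end of $e$ are open. If the pair $X,Y$ is refused, follow $x_e=0$. If not, toss a coin with probability $m_i^{-1/2}$ of heads.

- On heads, use (5) to close a group containing $X$ and $Y$ with $x_e=1$, and follow $x_e=1$.
- On tails, refuse the pair and follow $x_e=0$. For each of $X,Y$ in turn, if it is still open and lies in $\Delta_i$ refused pairs, close a group containing it.

A pool on level $i$ is *exhausted* once it has at least $m_i/4$ closed groups. If this happens with $i<L$, close a group containing the object on level $i+1$ in which the pool lies. If it happens with $i=L$, stop. All choices other than coin tosses follow a fixed rule.

We check that these operations are possible. An unretired pool on level $i$ has at most $m_i/4+2$ closed groups. So at least $m_i/2$ groups of each ordinary kind remain, and each class has at least $m_i/2$ open objects. Each open object lies in at most $\Delta_i$ refused pairs.

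Prescribe at most two open objects, not a refused pair, for a remaining group that has room for them. Complete the arrangement arbitrarily. If a group contains a refused pair, choose an unprescribed member $X$ of that pair. Exchange it with an unprescribed open object $X'$ of the same class in another group, chosen so that neither forms a refused pair in its new group. These conditions exclude at most $2c\Delta_i+c+2<m_i/2$ candidates, so $X'$ exists. Repeating the exchange removes all refused pairs from the groups. This supplies every group and arrangement that the walk needs.

It also shows that the state of the walk always extends to a layout in which refused pairs lie in different groups. Hence every node visited is live, and the walk stops without reaching a leaf.

Give each coin outcome a score equal to minus the logarithm of its probability. On level $i$, heads scores $\frac12\ln m_i$. Tails scores at least $m_i^{-1/2}$, which we divide equally between the two objects. Define
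$$\theta_1=\tfrac12\ln m_1,\qquad \theta_{i+1}=m_i\theta_i/4.$$
Since $m_i\ln m_i\le\ln m_{i+1}$, induction gives $\theta_i\le\frac12\ln m_i$ for $i\le L$.

Each group closed on level $i$ can be credited with a score of at least $\theta_i$. A group closed on heads receives that outcome. A group closed because of refusals receives the share of the object responsible, which is at least $\frac12\Delta_i m_i^{-1/2}\ge\frac12\ln m_i$. A group closed because of an exhausted pool receives the credits of that pool's closed groups, which total at least $m_{i-1}\theta_{i-1}/4$. No score is credited twice on one level.

Every complete walk therefore has probability at most $\exp(-\theta_{L+1})$. Distinct walks enter disjoint subtrees at their first differing toss, so there are at least $\exp(\theta_{L+1})$ leaves. □

In both applications, a *circle of gaps* is a cyclic sequence of pairs of cities $(p_j,q_j)$, called *gaps*, with the edges $q_jp_{j+1}$ preset to 1. Edges not declared free or preset to 1 are preset to 0.

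Each instance will have $\Theta(m_1\cdots m_L)$ cities and an *outer* circle whose preset edges have length 0. To obtain exactly $N$ cities, take $m_L$ as large as possible and replace one of these edges by a path of preset edges of length 0. Give the replaced edge, and all other new edges, the default distance of the instance (2 in Theorem 1, $2W$ in Theorem 2). This does not affect the arguments. The lemma then gives $2^{\Omega(N\log m_1)}$ leaves, where $\log m_1$ is $\Theta(\log\log N)$ for $L=2$ and $\Theta(\log\log\log N)$ for $L=3$.

THEOREM 1. *For every sufficiently large $N$ there is an $N$-city instance with distances in $\{0,1,2\}$ having the following property. If the relaxation at each node consists of its branching equations and all the constraints (1)–(4), then every edge-branching tree that solves the instance has $2^{\Omega(N\log\log N)}$ leaves.*

PROOF. Color the cities black and white and divide them into clusters. There are $3m_2+4$ large clusters, each with $3(m_1+1)$ cities of each color. There are $m_2+1$ small clusters, each with one city of each color. The distance is 0 between cities of different colors in one cluster, 1 between cities of the same color in different clusters, and 2 otherwise.

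The number $h=4m_2+5$ of clusters is odd. A tour of length at most $h$ would traverse each cluster in a single path of length 0, with one black end and one white end. Its other edges would pair off the $h$ black ends, which is impossible. Thus $l\ge h+1$.

Each large cluster is a pool on level 1. Choose in it a circle of $m_1+1$ gaps $(p,q)$, with $p$ black and $q$ white. The objects are the gaps, the remaining black cities, and the remaining white cities, forming three classes. Every group has one gap and two further cities of each color. The free edges are those of length 0 with at least one end outside the gaps. A group is routed by any path of length 0 from $p$ to $q$ through its other four cities.

The small clusters are the preset edges of the outer circle, whose gaps are colored in the same way. These gaps and the large clusters are the two classes of objects on level 2. An ordinary group has one gap and three clusters, and the special group has one gap and four clusters. The free edges are those of length 1 that meet a large cluster.

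To route an ordinary group on level 2, first treat the special group of each of its clusters as if it were ordinary. This gives a circuit through the cluster. Delete one edge of the special group's path from each circuit. Then join the three resulting paths in series across the gap, using edges whose ends are black, white, black, and white, in that order. Any city of a special group can be made an end of its cluster's path, and the clusters can be taken in any order. So (5) holds.

By the lemma, it suffices to find, for each layout, a fitting vector $x$ of length $h$ that satisfies (1)–(4). Let the special group on level 2 consist of the gap $(p_0,q_0)$ and the clusters $C_1,\dots,C_4$. The preset and routed edges of value 1 form five paths. The path $R_0$ joins $p_0$ to $q_0$ and covers everything outside the four clusters. For $i\ge1$, the path $R_i$ joins the cities $p_i,q_i$ of the special gap of $C_i$. It covers all of $C_i$ except two black and two white cities, which we call *junctions*.

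Give the value $\frac12$ to the following edges, called *half-edges*:

- in each $C_i$, the eight black–white edges of the special group other than $p_iq_i$;
- five edges with black ends, joining $p_0,C_1,C_2,C_3,C_4$ cyclically;
- five edges with white ends, joining $q_0,C_2,C_4,C_1,C_3$ cyclically.

Choose the last ten edges so that they meet the clusters only in junctions, with one edge at each junction. All remaining edges get the value 0. The vector $x$ fits the layout, satisfies (2) and (3), and has length $h$. Exactly one half-edge joins any two of the five *parts* $R_0,C_1,\dots,C_4$.

Call a set *basic* if it is a single junction, a cluster $C_i$, or the set of cities of a subpath of some $R_i$. Each basic set lies in one part. So three basic sets cannot cover $V$, and two complements of basic sets cannot be disjoint. Also, a cluster is not the union of two disjoint basic sets. This gives the following fact.

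(6) If $V$ is partitioned into three sets, each basic or the complement of a basic set, then two of them are subpaths whose union is a subpath.

We claim that $x$ satisfies (1), and that every tight set is basic or the complement of a basic set. We use induction on the number of paths $R_i$ that $S$ splits.

Suppose it splits none, and contract the five paths. Each $C_i$ becomes a wheel with four spokes, which is 3-edge-connected. If $S$ splits two clusters, then $\delta(S)$ has at least six half-edges. The same holds if $S$ splits one cluster and separates two of the other parts. Otherwise the half-edges of $\delta(S)$ form a cut either of the $K_5$ on the parts, or of the octahedron obtained by contracting everything outside one wheel. In both graphs a cut has four edges if one side is a single vertex, and at least six otherwise. This proves the claim for $S$.

Now let $S$ split a path $R$. If $S$ or its complement lies in $R$, then $x(\delta(S))$ is twice the number of subpaths into which that set falls, and the claim follows. Otherwise $\delta(S)$ contains an edge of $R$, and $x(\delta(R))=2$, so
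$$x(\delta(S))\ge\tfrac12x(\delta(S\cup R))+\tfrac12x(\delta(S\setminus R))\ge2.$$
If equality held, then by induction (6) would apply to $S\setminus R$, $R$, and $V\setminus(S\cup R)$. This is impossible, since $R$ is a whole path. The claim is proved.

The identity $x(\delta(S))=2|S|-2x(E(S))$ shows that all cut values are integers. We also have the following parity property.

(7) If $\delta(H)$ contains at most two half-edges, then $x(\delta(H))$ is even.

Indeed, the half-edges inside a cluster form a subdivision of $K_4$ on its junctions, and the four clusters are pairwise joined by half-edges between junctions. So all junctions lie on one side of such a cut, say outside $H$. Every half-edge meets a junction, so $x(E(H))$ is an integer and (7) follows.

It remains to verify (4). For a handle $H$ and a set $T$, let $\varepsilon(H,T)$ be the total value of the edges between $T\cap H$ and $T\setminus H$. If $T$ is a tooth meeting $H$, put
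$$\gamma(H,T)=2\max\{0,1-\varepsilon(H,T)\}.$$
Then $\varepsilon+\gamma\ge1$, with equality only when $\varepsilon=1$. Suppose $T'$ is obtained from $T$ by removing some handles $H$, each with $\gamma(H,T)>0$. Each removal lowers the cut value by at least $x(\delta(T\cap H))-2\varepsilon(H,T)$. Using (1) only for the sets $T\cap H$, we get
$$x(\delta(T))\ge x(\delta(T'))+\sum_{H\text{ removed}}\gamma(H,T). \tag{8}$$

Root the clique tree at a tooth. Obtain $T'$ from each tooth $T$ by removing its child handles with $\gamma(H,T)>0$. By (8), and (1) for what remains of the root, it suffices to prove that each handle $H$, with parent $T_0$, satisfies
$$x(\delta(H))+\gamma(H,T_0)+\sum_{T\text{ a child of }H}\bigl(x(\delta(T'))-2\bigr)\ge t_H+1. \tag{9}$$

We have $x(\delta(H))\ge\varepsilon(H,T_0)+\sum_T\varepsilon(H,T')$, the sum being over the children. For each child,
$$\varepsilon(H,T')+x(\delta(T'))=\tfrac12\bigl[x(\delta(T'\cap H))+x(\delta(T'\setminus H))+x(\delta(T'))\bigr]\ge3.$$
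So the left side of (9) is an integer and is at least $t_H$.

Suppose it equals $t_H$. Then for each child the sets $T'\cap H$, $T'\setminus H$, and $V\setminus T'$ are tight. Every edge of positive value in $\delta(H)$ lies inside $T_0$ or inside one of the sets $T'$, and each of these $t_H$ sets contributes exactly 1. Hence $x(\delta(H))=t_H$ is odd.

By (6), each such $T'$ is a subpath or the complement of a subpath. If all are subpaths, only $T_0$ can contain half-edges. If one is the complement of a subpath, then the other teeth lie in that subpath, and only this one can contain half-edges. In either case $\delta(H)$ has at most two half-edges, contradicting (7). This proves (9) and the theorem. □

The instance above rests on a parity obstruction that clique trees do not detect. To defeat stronger cuts we add a third level and use an obstruction with large coefficients.

For a node $\nu$, consider the tours that satisfy its branching equations. Let $Q_\nu(B)$ be the polytope defined by all inequalities $\pi^{\mathrm T}x\le\pi_0$ that are valid for these tours and have $\pi$ integral with $\|\pi\|_\infty\le B$. For $B\ge4$ these include (1)–(4) and the branching equations. The *Chvátal closure* of a polytope $Q$ is defined by all inequalities $\pi^{\mathrm T}x\le\pi_0$, with $\pi,\pi_0$ integral, such that $\pi^{\mathrm T}x<\pi_0+1$ on $Q$.

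The gadgets below adapt those of Karp [10] and of Noon and Bean [11]. Following a point along a ray through successive closures is a technique of [3]. Rothvoß and Sanità [14] applied it to inequalities with exponentially large coefficients.

THEOREM 2. *Fix integers $B\ge1$ and $r\ge0$. There is a constant $D$ such that, for every sufficiently large $N$, some $N$-city instance with distances in $\{0,\dots,D\}$ has the following property. If the relaxation at each node $\nu$ is the $r$-th Chvátal closure of $Q_\nu(B)$, then every edge-branching tree that solves the instance has $2^{\Omega(N\log\log\log N)}$ leaves. The implied constant depends on $B$ and $r$.*

PROOF. We begin with an exact cover problem of constant size. Let $b_j=0$ for $j\le0$, let $b_1=1$, and let $b_j=-b_{j-1}-b_{j-3}$ for $j\ge2$. The signs alternate, so $|b_j|=|b_{j-1}|+|b_{j-3}|$ grows exponentially. Choose $s\ge2$ so that, with $K=(s+1)^2$,
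$$b_s^2\ge20BK(K+1)^r. \tag{10}$$
Put $b=(b_1,\dots,b_s)$. For $0\le j\le s$ let $y^j=\mathbf e_j+\mathbf e_{j-1}+\mathbf e_{j-3}\in\{0,1\}^s$, omitting unit vectors with nonpositive index. Then $y^1,\dots,y^s$ is a basis, $b^{\mathrm T}y^1=1$, and $b^{\mathrm T}y^j=0$ for $j\ne1$.

The *elements* to be covered are the numbers $i\in\{1,\dots,2s\}$ and the triples $(i,j,\alpha)$, where $i\ne j$ are two such numbers and $\alpha\in\{0,1\}$. The available sets are
$$S_i^\alpha=\{i\}\cup\{(i,j,1-\alpha):j\ne i\},\qquad S_{ij}^{\alpha\alpha'}=\{(i,j,\alpha),(j,i,\alpha')\}\quad(i<j).$$
Call the subscript of a set its *index*. The exact covers correspond to the vectors $u=(y,z)\in\{0,1\}^s\times\{0,1\}^s$. The cover for $u$ consists of the sets $S_i^{u_i}$ and $S_{ij}^{u_iu_j}$, one for each index. Write $a(y,z)$ for its incidence vector.

There are positive integer costs $\kappa_S$ and a positive integer $\beta$ with
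$$\kappa^{\mathrm T}a(y,z)=\beta+(b^{\mathrm T}y-b^{\mathrm T}z)^2.$$
To get them, put the coefficients of the square on the sets $S_i^1$ and $S_{ij}^{11}$, and add a large constant to all costs. Every set belongs to an optimal cover. For an index $ij$ with $i\le s<j$, choose $y$ and $z$ among $y^0,y^2,\dots,y^s$. For the other indices, choose $y=z$. Let $\lambda$ be the number of optimal covers, and put $W=2\beta$.

For an element lying in the sets $S_1,\dots,S_k$, where $k$ is 2 or 3, we define a *ring*. It has layers $0,\dots,k$, each consisting of $m_1+1$ *rods*. A rod is a path $v^-v^\circ v^+$ whose edges are preset to 1. The cities $v^-$ of layer 0 and $v^+$ of layer $k$ serve as the cities $p$ and $q$ of a circle of gaps. For $1\le j\le k$, the cities $v^+$ of layer $j-1$ are the *$S_j$-exits*, and the cities $v^-$ of layer $j$ are the *$S_j$-entrances*. Each $S_j$-exit is joined to each $S_j$-entrance by a free edge, called an *$S_j$-edge*. All these edges have length 0.

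The rings are the pools on level 1. The two rods at a gap form one object, and these objects form one class. Every other rod is an object, classed by its layer. Each group has one object of each class. It is routed by the path from $p$ to $q$ through its rods in layer order, which uses one $S_j$-edge for each $j$.

A *frame* is a set of new gaps, one for each index. A *district* consists of $\lambda m_2+1$ rings for each element and $m_2$ frames assigned to each optimal cover. The instance consists of $m_3+1$ districts and $m_3+1$ further *master* frames. The gaps of all the frames make up the outer circle. A gap of a frame in a district *accepts*, from that district only, the set of its index in the assigned cover. A master gap accepts every set of its index from every district.

Order the elements of each set $S$. In each district, add the following free edges, called *links*:

- Join all $S$-exits of the rings for each element of $S$ to all $S$-entrances of the rings for the next element.
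- For each gap $(p,q)$ accepting $S$ from the district, join $p$ to all $S$-entrances for the first element, and $q$ to all $S$-exits for the last.

Links have length $W$, plus a surcharge $\kappa_S$ on each link from a master gap to an $S$-entrance. All edges whose length has not been specified have length $2W$.

The districts are the pools on level 2, with rings classed by element and frames by assigned cover. An ordinary group has one frame and one ring for each element. The special group has one ring for each element and no frame. On level 3 the two classes are the districts and the master frames, and each group has one of each.

Given a frame, one ring for each element, and an exact cover $a$ whose sets the frame accepts, we *wire* them as follows. In each ring, route the special group as if it were ordinary, but give its $S$-edge the value $1-a_S$. For each accepted $S$, give the value $a_S$ to the $|S|+1$ links that connect the ends of these $S$-edges in series across the accepting gap. Each ring is then opened once, and each gap of the frame is filled by a path.

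An ordinary group on level 2 is routed by wiring it with the assigned cover. An ordinary group on level 3 is routed by wiring its master frame to the special group of its district, with any optimal cover. Since every set lies in an optimal cover, (5) holds.

Let $l_0$ be $W$ times the total number of rings and outer gaps. We claim that
$$l\ge l_0+(m_3+1)\beta. \tag{11}$$
Given a tour, charge half the length of each edge, excluding surcharges, to each of its ends. Each ring receives at least $W$, and each city of an outer gap at least $W/2$. These amounts total $l_0$, and any excess is at least $W/2=\beta$. So it suffices to show that a district with no excess incurs surcharges of at least $\beta$ at its entrances.

In such a district each city of a frame meets exactly one link of the tour. Each ring is traversed by a single path of length 0, with links at both ends. No link meets a city $v^\circ$, so this path contains every rod and passes cyclically through the layers. The layers have equal size, so its ends are an $S$-entrance and an $S$-exit for the same $S$. Call $S$ the *state* of the ring.

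Counting links between consecutive elements shows that every element of $S$ has the same number $n_S$ of rings in state $S$. Let $n_S^0$ be the number of gaps of the district's frames that accept $S$. Then exactly $a_S=n_S-n_S^0\ge0$ tour links join its $S$-entrances to master gaps. Summing $a_S$ over the sets containing any one element gives $(\lambda m_2+1)-\lambda m_2=1$. So $a$ is an exact cover, and the surcharges total $\kappa^{\mathrm T}a\ge\beta$. This proves (11).

Now let $\nu$ be a live node, and take a layout showing this. Wiring the special group on level 3 with $a(y,z)$ gives a tour $x(y,z)$. It fits the layout, so it satisfies the branching equations of $\nu$. It is an affine function of $a(y,z)$, and its length is
$$l_0+(m_3+1)\beta+(b^{\mathrm T}y-b^{\mathrm T}z)^2.$$
Let $\bar x$ be the average of the $K$ tours $x(y^i,y^j)$, $0\le i,j\le s$. By (11), $d^{\mathrm T}\bar x\le l+1$.

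The vector $a(y,z)-a(y,0)-a(0,z)+a(0,0)$ has the entry $(-1)^{\alpha+\alpha'}y_iz_j$ at $S_{i,s+j}^{\alpha\alpha'}$ for $1\le i,j\le s$, and is zero elsewhere. Hence
$$w(y,z)=x(y,z)-x(y,0)-x(0,z)+x(0,0)$$
is the restriction of a bilinear map. Put $w=w(\mathbf e_s,\mathbf e_s)$. Since $y^1,\dots,y^s$ is a basis, $w$ is a linear combination of differences of our $K$ tours. It involves four sets of size two, each controlling five edges, so $\|w\|_1=20$. The formula for the lengths gives $d^{\mathrm T}w=-2b_s^2$.

Put $\mu_i=1/(20BK(K+1)^i)$. We show by induction that $\bar x+\mu_iw$ lies in the $i$-th closure of $Q_\nu(B)$. Let $\pi^{\mathrm T}x\le\pi_0$ be a defining inequality of that closure, with $\pi$ and $\pi_0$ integral. It holds for the $K$ tours, so its slack $\sigma=\pi_0-\pi^{\mathrm T}\bar x$ is either 0 or at least $1/K$.

If $\sigma=0$, all $K$ tours satisfy it with equality, so $\pi^{\mathrm T}w=0$. Suppose $\sigma\ge1/K$. For $i=0$ we have $\mu_0\pi^{\mathrm T}w\le20B\mu_0\le\sigma$. For $i>0$ the induction hypothesis gives
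$$\mu_{i-1}\pi^{\mathrm T}w<\sigma+1\le(K+1)\sigma,$$
so $\mu_i\pi^{\mathrm T}w\le\sigma$. This completes the induction.

By (10), the point $\bar x+\mu_rw$ has length at most $l+1-2\mu_rb_s^2\le l-1$. So a tree that solves the instance has no live leaf, and the lemma applies with $L=3$. □

Unlimited rounding rules out bounds of this size, because it can follow the recursion of Bellman [1] and of Held and Karp [9]. A rounding step can also be carried out by branching on a general disjunction with one empty side. The next theorem therefore shows that neither the limit on rank nor the restriction on branching can simply be dropped. Its proof uses Schrijver's device [16] of extending a cut from a face.

THEOREM 3. *If all distances lie in $\{0,\dots,D\}$, where $D\ge1$, then $d^{\mathrm T}x\ge l$ can be derived from (1)–(3) with $O(DN^32^N)$ rounding steps and no branching.*

PROOF. Let $P$ be the current polytope. We use faces $F=\{x\in P:g(x)=0\}$, where $g$ is affine, has integer coefficients, and is nonnegative on $P$. Suppose $\pi^{\mathrm T}x<\pi_0+1$ on $F$, with $\pi,\pi_0$ integral. For a large integer $M$ we have $\pi^{\mathrm T}x-Mg(x)<\pi_0+1$ at every vertex of $P$. So one rounding makes $\pi^{\mathrm T}x\le\pi_0$ valid on $F$. This has the following consequence.

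(12) Let $\ell$ be a linear function with nonnegative integer coefficients, and let $f\ge0$ be an integer. Let $J$ be a set of at most $N$ edges with $x(J)\ge1$ on $F$. If $\ell(x)\ge f$ whenever $x\in F$ and $x_e=1$ for some $e\in J$, then $(N+1)f$ roundings make $\ell\ge f$ valid on $F$.

To see this, suppose $\ell\ge j$ on $F$ for an integer $j<f$. The points of $F$ with $\ell=j$ form a face of the same type, defined by $\ell-j+Mg$ for large $M$. On it $x_e<1$ for all $e\in J$. At most $N$ roundings force these variables to 0 there, which empties that face. One more rounding gives $\ell\ge j+1$ on $F$.

Fix a city $o$. For $v\ne o$ and nonempty $U\subseteq V\setminus\{o,v\}$, let $F(U,v)$ be the face on which $U$, $U\cup\{o\}$, and $U\cup\{v\}$ are tight. Equivalently, the edges leaving $U$ have total value 1 at $o$, 1 at $v$, and 0 elsewhere. Let $\ell_U(x)$ be the sum of $d_ex_e$ over the edges meeting $U$. Let $f(U,v)\le DN$ be the length of a shortest path from $o$ to $v$ with interior $U$.

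We make $\ell_U\ge f(U,v)$ valid on $F(U,v)$, in order of increasing $|U|$. It already holds when $|U|=1$. Suppose $|U|>1$, $x\in F(U,v)$, and $x_{uv}=1$ for some $u\in U$. The edges of positive value leaving $U-u$ go only to $o$ and $u$, with total value at most 1 at each. By (1), $x\in F(U-u,u)$, and so
$$\ell_U(x)\ge f(U-u,u)+d_{uv}\ge f(U,v).$$
Thus (12) applies, with $J$ the edges from $v$ to $U$.

Finally, $x_{ov}=1$ implies $x\in F(V\setminus\{o,v\},v)$, and hence $d^{\mathrm T}x\ge l$. Apply (12) once more, with $F=P$ and $J=\delta(o)$. There are $O(N2^N)$ applications in all, each using $O(DN^2)$ roundings. □

It remains to ask how large the exponent must be when rounding is unlimited. In a *general branch and cut proof*, a node may branch on any disjunction $\pi^{\mathrm T}x\le\pi_0$ or $\pi^{\mathrm T}x\ge\pi_0+1$ with $\pi,\pi_0$ integral. It may also add, one after another, cuts that are valid on both sides of such a disjunction of its current relaxation. This includes integer rounding. Leaves must meet the same condition as before. All of (1)–(4) are available without charge, and the *size* is the number of leaves plus the number of added cuts.

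The counting scheme below is that of [3, 4], as adapted to general disjunctions in [5, 6]. The gain comes from a more economical instance, together with a direct count that replaces claim (8.13) of [3].

THEOREM 4. *For $N$ divisible by 8, there is an $N$-city instance with distances in $\{0,1,2\}$ for which every general branch and cut proof has size $\Omega(2^{0.22N})$.*

PROOF. Put $n=N/2=2h+2$, so that $h$ is odd. Take the digraph on $\{1,\dots,n\}$ with the arcs $(i,i+1)$ for $2\le i\le n-2$, the arcs $(i,j)$ with $j-i$ positive and even, and the return arcs $(n-1,1)$ and $(n,2)$. Replace each vertex $i$ by cities $i^-,i^+$ at distance 0. Give $i^+j^-$ length 1 for each arc $(i,j)$, and give all other edges length 2.

A cover of the digraph by disjoint circuits consists of the return arcs and two increasing paths from $\{1,2\}$ to $\{n-1,n\}$. Color each vertex by its path. The first and last runs of equal color have length 1. Every other run is jumped by an arc, so it also has odd length. The number of runs is therefore even, and the path from 1 ends at $n-1$. Thus every cover has two circuits. A tour of length at most $n$ would give a cover with one circuit, so $l\ge n+1$.

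Conversely, every composition of $2h$ into odd parts gives the interior runs of a cover. The number of compositions of $h$ into odd parts is the $h$-th Fibonacci number, which is $\Theta(\varphi^h)$ for $\varphi=(1+\sqrt5)/2$. Each has an odd number of parts. Concatenating two with the same alternating sum therefore gives color classes of equal size. There are at most $2h+1$ possible alternating sums, so by the Cauchy–Schwarz inequality we obtain a family of $\Omega(\varphi^{N/2}/N)$ 2-factors of length $n$. Each has two circuits on $N/2$ cities, and no two give the same partition of $V$.

Each inequality (1) excludes at most one member of the family. Consider a clique tree and a member $x$. Obtain $T'$ from each tooth $T$ by removing all handles with $\gamma(H,T)>0$. If $x$ satisfies (1) for all the sets $T'$ and all nonempty sets $T\cap H$, then (8) gives
$$x(\delta(T))-2\ge\sum_H\gamma(H,T).$$
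Also $x(\delta(H))+\sum_T\gamma(H,T)$ is even and at least $t_H$, so it is at least $t_H+1$. Adding these inequalities gives (4).

So if $x$ violates (4), one of its circuits has city set $T'$ or $T\cap H$. Then $|T|\ge N/2$, which is true of at most one tooth. Suppose this tooth meets $k$ handles. Each of them meets at least two further teeth, these teeth are all distinct, and each has at least two cities. Hence $k\le N/8$, and the clique tree excludes at most $2^k+k\le2^{N/8+1}$ members of the family.

By Farkas' lemma and Carathéodory's theorem, each cut and each leaf of a proof can be justified using $O(N^2)$ inequalities. Suppose a member of the family satisfied all the inequalities (1) and (4) used in these justifications. Being integral, it would satisfy the branching inequalities and cuts along some path to a leaf, so its length would exceed $l-1$. This is false, and therefore the inequalities used exclude the whole family. The size of the proof is thus $\Omega(\varphi^{N/2}2^{-N/8}/N^3)$. Since $\frac12\log_2\varphi-\frac18>0.222$, the theorem follows. □

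## References

1. R. Bellman, *Dynamic programming treatment of the travelling salesman problem*, J. Assoc. Comput. Mach. **9** (1962), 61–63.
2. O. Beyersdorff, N. Galesi, and M. Lauria, *A lower bound for the pigeonhole principle in tree-like Resolution by asymmetric Prover–Delayer games*, Inform. Process. Lett. **110** (2010), 1074–1077.
3. V. Chvátal, W. Cook, and M. Hartmann, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra Appl. **114/115** (1989), 455–499.
4. W. Cook and M. Hartmann, *On the complexity of branch and cut methods for the traveling salesman problem*, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. **1** (1990).
5. D. Dadush and S. Tiwari, *On the complexity of branching proofs*, arXiv:2006.04124 (2020).
6. S. S. Dey, Y. Dubey, and M. Molinaro, *Lower bounds on the size of general branch-and-bound trees*, Math. Program. **198** (2023), 539–559.
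7. A. Frieze and W. Pegden, *Separating subadditive Euclidean functionals*, arXiv:1501.01944 (2015).
8. M. Grötschel and W. R. Pulleyblank, *Clique tree inequalities and the symmetric travelling salesman problem*, Math. Oper. Res. **11** (1986), 537–569.
9. M. Held and R. M. Karp, *A dynamic programming approach to sequencing problems*, J. Soc. Indust. Appl. Math. **10** (1962), 196–210.
10. R. M. Karp, *Reducibility among combinatorial problems*, in R. E. Miller and J. W. Thatcher (eds.), *Complexity of computer computations* (Plenum, New York, 1972), 85–103.
11. C. E. Noon and J. C. Bean, *An efficient transformation of the generalized traveling salesman problem*, INFOR **31** (1993), 39–44.
12. M. W. Padberg and G. Rinaldi, *Optimization of a 532-city symmetric travelling salesman problem by branch and cut*, Oper. Res. Lett. **6** (1987), 1–7.
13. W. Pegden and A. Sevekari, *Comb inequalities for typical Euclidean TSP instances*, arXiv:2012.00292 (2020).
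14. T. Rothvoß and L. Sanità, *0/1 polytopes with quadratic Chvátal rank*, Oper. Res. **65** (2017), 212–220.
15. N. Sauer and J. Spencer, *Edge disjoint placement of graphs*, J. Combin. Theory Ser. B **25** (1978), 295–302.
16. A. Schrijver, *On cutting planes*, Ann. Discrete Math. **9** (1980), 291–296.
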